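\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\spn}{span}

\title{Sharp Additive Fine-Tuning Capacity of ReLU Networks\\ at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In additive fine-tuning, a side network must correct a frozen model on $N$ of $K$ samples and vanish on the others. Sohn, Kwon, An and Lee showed that a 3-layer ReLU side network needs $\Theta(\sqrt N)$ neurons; for large $K$ their bounds are about $2.45\sqrt N$ and $10.39\sqrt N$. We determine the number of neurons up to an additive constant at every fixed depth. It is exactly $\min\{3N,K-2\}$ for two layers and $K\ge5$, it is $2\sqrt{\min\{4N,K\}}+O(1)$ for three layers, and it is $2\sqrt N+O(1)$ for four or more layers. For large $K$ we also find the capacity of each architecture whose hidden layers have at least 11 neurons, up to an error linear in its number of neurons. From depth four on, every weight between two hidden layers accounts for one corrected sample, except in the last such matrix, where it accounts for one third. In particular, $L\ge4$ layers of width $W$ fine-tune $(L-\frac83)W^2+O(LW)$ samples, and no more.
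\end{abstract}

\section{Introduction}

The memorization capacity of a network is the number of arbitrary samples it can fit. Fine-tuning raises a different question, because most samples are already fitted and must be left alone. \citet{sohn} formalized this question for side networks \citep{side}. A frozen model $f$ fits a dataset $\{(x_i,y_i)\}_{i=1}^K$ outside an index set $T$ of size $N$, and one seeks a small network $g$ such that $f+g$ fits all of it. Writing $z_i=y_i-f(x_i)$, the requirement is
\begin{equation}\label{eq:fit}
g(x_i)=z_i\quad(i\in T),\qquad g(x_i)=0\quad(i\notin T).
\end{equation}
Let $m_L^\star(N,K)$ be the number of hidden neurons that an $L$-layer ReLU network needs for this in the worst case. The main theorems of \citet{sohn} place $m_2^\star$ within one of $\min\{3N,K-2\}$ and give
\begin{equation}\label{eq:old}
\sqrt{2\min\{3N,K-2\}+\tfrac14}-\tfrac12\;\le\; m_3^\star\;\le\;\min\bigl\{4\sqrt K,\;2\sqrt K+3N,\;6\sqrt{3N+2}\bigr\}.
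\end{equation}
For large $K$ the two sides differ by a factor of more than four. For deeper networks they give a construction but no lower bound. We know of no later improvement of these results. The available bounds therefore do not say whether a fourth layer saves neurons, or whether preserving the other $K-N$ outputs costs anything beyond memorizing the $N$ corrections.

We answer both questions. Our contributions are as follows.
\begin{itemize}
\item For two layers and $K\ge5$, we have $m_2^\star=\min\{3N,K-2\}$ (Theorem~\ref{thm:two}).
\item For three layers and $K\ge3$, we improve both sides of \eqref{eq:old} to
\[
\Bigl\lceil2\sqrt{\min\{4N,K\}}\,\Bigr\rceil-4\;\le\; m_3^\star\;\le\;\Bigl\lceil2\sqrt{\min\{4N,K\}}\,\Bigr\rceil+1
\]
(Theorem~\ref{thm:three}). Preserving the other outputs thus doubles the number of neurons once $K\ge4N$. The threshold is $4N$, although counting linear pieces suggests $3N$.
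\item A fourth layer removes this cost: $\lceil2\sqrt N\rceil-2\le m_4^\star\le\lceil2\sqrt N\rceil+4$ for every $K$. Further layers save at most six neurons (Theorem~\ref{thm:neurons}).
\item For $L\ge4$ and hidden widths $d_1,\dots,d_{L-1}\ge11$, the capacity for large $K$ is
\[
d_1d_2+\dots+d_{L-3}d_{L-2}+\tfrac13\,d_{L-2}d_{L-1}+O(d_1+\dots+d_{L-1})
\]
(Theorem~\ref{thm:arch}). This determines the optimal width at every depth $L\ge4$ up to an absolute additive constant (Corollary~\ref{cor:width}).
\end{itemize}

\section{Related Works}

\paragraph{Fine-Tuning}
The closest work is \citet{sohn}. We use their definitions, their 2-layer lower bound, and their device of an activation that vanishes outside a window. The expressive power of other fine-tuning methods is studied by \citet{zeng} and \citet{giannou}, whose goal is to reproduce a target network.

\paragraph{Memorization}
One hidden layer fits $K$ samples with $K$ neurons \citep{zhang}. Two hidden layers need only $O(\sqrt K)$ \citep{huang}, and for ReLU about $4\sqrt K$ suffice \citep{yun,shen}. From \citet{yun} we take the division of the sorted inputs into blocks, and the idea of adding a large multiple of a null vector to an interpolant. For analytic activations and generic data, \citet{madden} determines the number of neurons within a factor of two. Real labels force as many parameters as samples \citep{yangliwang}, and closely spaced inputs force a linear number even for binary labels \citep{sontag,siegel}. Separated inputs with discrete labels allow smaller networks \citep{vardi,yangyang}; we make neither assumption. Applied directly to \eqref{eq:fit}, these works give upper bounds that grow with $K$, and lower bounds that do not detect the factors $\frac14$ and $\frac13$ found below.

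\paragraph{Splines}
\citet{daubechies} represent any linear spline with $n$ breakpoints using $O(n)$ parameters. We borrow their channels that carry the input and a running sum through the layers. \citet{plonka} construct networks with many prescribed breakpoints, using splines with one prescribed zero between consecutive knots. The same splines appear in our Lemma~\ref{lem:zigzag}.

\section{Fine-Tuning Capacity}\label{sec:def}

An $L$-layer network has $H=L-1$ fully connected hidden layers with biases and activation $\sigma(t)=\max\{t,0\}$, followed by an affine scalar output. Its hidden widths are $d_1,\dots,d_H$, and it has $m=\sum_l d_l$ neurons.

\begin{definition}[\citealp{sohn}]
Let $1\le N\le K$. An \emph{$(N,K)$-instance} consists of distinct points $x_1,\dots,x_K\in\R^d$, a set $T\subseteq[K]$ with $|T|=N$, and arbitrary real numbers $z_i$ for $i\in T$. A network \emph{solves} it if \eqref{eq:fit} holds. The \emph{fine-tuning capacity} (FTC) $N^\star$ of a class of networks is the largest $N\le K$ such that the class solves every $(N,K)$-instance, or $0$ if there is none. The least $m$ such that $L$-layer networks with at most $m$ neurons solve every $(N,K)$-instance is $m_L^\star=m_L^\star(N,K)$.
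\end{definition}

Our bounds on $m_L^\star$ hold whether or not the widths may depend on the instance.

\paragraph{Reduction to the line.}
For upper bounds, compose the first layer with a linear functional that separates the inputs. For lower bounds, place the inputs on a line and restrict the network to it. We may therefore take $d=d_0=1$. We regard an instance as finite sets $T\subseteq X\subset\R$ with a target $z\colon X\to\R$ that vanishes off $T$. In constructions we may \emph{pad} $X$, and if we wish $T$, with new points of target zero.

\paragraph{Kinks.}
A \emph{kink} of a continuous piecewise affine function is a point where its slope changes. It is \emph{convex} if the slope increases and \emph{concave} otherwise. If $g(x-h)-2g(x)+g(x+h)>0$, then $g$ has a convex kink in $(x-h,x+h)$, since otherwise $g$ would be concave there. A negative second difference likewise forces a concave kink.

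\paragraph{Three building blocks.}
On a finite set, one neuron can \emph{carry} a function $h$ to the next layer, because $h=\sigma(h+c)-c$ for large $c$. Next put $Z=1+\max|z|$ and
\begin{align*}
\psi(y)&=\sigma(y)-2\sigma(y-Z)+\sigma(y-2Z),\\
\chi(y)&=-\sigma(y+2Z)+2\sigma(y+Z)-2\sigma(y-Z)+\sigma(y-2Z).
\end{align*}
The function $\psi$ uses three neurons, is the identity on $[0,Z]$, and vanishes outside $(0,2Z)$. The function $\chi$ uses four neurons, is the identity on $[-Z,Z]$, and vanishes outside $(-2Z,2Z)$.

\section{FTC of 2-layer ReLU Networks}

\begin{theorem}\label{thm:two}
If $K\ge5$, then $m_2^\star=\min\{3N,K-2\}$.
\end{theorem}

\begin{corollary}
For $K\ge5$, a 2-layer network with $m$ neurons has $N^\star=K$ if $K\le m+2$, and $N^\star=\lfloor m/3\rfloor$ otherwise.
\end{corollary}

\subsection{Proof of Lower Bound on $m_2^\star$}

This bound is due to \citet{sohn}, and we include a short proof. Put $n=\min\{3N,K-2\}$ and $X=[K]$. Let $z(i)=(-1)^{i/3}$ if $3\mid i$ and $i\le n+2$, and $z(i)=0$ otherwise. At most $N$ targets are nonzero. The second differences of $z$ at $2,\dots,n+1$ are nonzero and alternate in sign. Hence the slopes $\delta_i=z(i+1)-z(i)$, $1\le i\le n+1$, alternately rise and fall.

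Let $g$ be a solution. Choose $y_i\in(i,i+1)$ with $g'(y_i)\ge\delta_i$ if $\delta_i$ exceeds its neighbours, and with $g'(y_i)\le\delta_i$ otherwise. Then $g'(y_i)\ne g'(y_{i+1})$ for $1\le i\le n$, so $g$ has at least $n$ kinks. Each neuron contributes at most one.\qed

\subsection{Proof of Upper Bound on $m_2^\star$}

A narrow hat function at each point of $T$ gives $m_2^\star\le3N$. It remains to fit arbitrary values $z_1,\dots,z_K$ at $x_1<\dots<x_K$ with $K-2$ neurons.

Let $\ell_{K-1}$ be the line through the last two data points, and let $s_{K-1}$ be its slope. For $i\le K-2$, let $\ell_i$ be the line through $(x_i,z_i)$ with slope $s_i$, where
\[
s_i=\eta(-1)^i\lambda\quad(2\le i\le K-2),\qquad s_1=s_3-s_4,
\]
for a sign $\eta$ and a large $\lambda>0$. Since $K\ge5$, the ratios $s_i/\lambda$ for $i\le K-2$ have nonzero limits of alternating signs as $\lambda\to\infty$. The lines $\ell_i$ and $\ell_{i+1}$ meet at an abscissa $t_i$, and
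\[
t_i=\frac{s_ix_i-s_{i+1}x_{i+1}+z_{i+1}-z_i}{s_i-s_{i+1}}\quad(i\le K-3),\qquad
t_{K-2}=x_{K-2}+\frac{\ell_{K-1}(x_{K-2})-z_{K-2}}{s_{K-2}-s_{K-1}}.
\]
For $i\le K-3$, the point $t_i$ converges to an interior point of $(x_i,x_{i+1})$. Choose $\eta$ so that the last fraction is nonnegative for large $\lambda$. Then $t_i\in[x_i,x_{i+1})$ for all $i\le K-2$ once $\lambda$ is large, and
\[
g(x)=\ell_1(x)+\sum_{i=1}^{K-2}(s_{i+1}-s_i)\,\sigma(x-t_i)
\]
fits the data. Substitute $\sigma(x-t_3)=\sigma(t_3-x)+x-t_3$. The coefficient of $x$ outside the activations becomes $s_1+s_4-s_3=0$, so $g$ is a network with $K-2$ neurons.\qed

\section{FTC of 3-layer ReLU Networks}

In this section the hidden widths are $p=d_1$ and $q=d_2$.

\begin{theorem}\label{thm:three}
Let $K\ge3$ and $M=\min\{4N,K\}$.
\begin{enumerate}
\item If $p\lfloor q/4\rfloor\ge N$ or $pq\ge K$, then networks of widths $(p,q)$ solve every $(N,K)$-instance.
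\item There is an $(N,K)$-instance with targets in $\{-1,0,1\}$ such that every 3-layer network solving it has $(p+2)(q+2)>M$.
\end{enumerate}
Consequently,
\[
\lceil2\sqrt M\rceil-4\le m_3^\star\le\lceil2\sqrt M\rceil+1 .
\]
\end{theorem}

\begin{remark}
Counting kinks cannot give part 2. Every instance is solved by a spline with $3N$ kinks, and $m$ neurons can produce about $m^2/4$ kinks \citep{plonka}. Such a count therefore stops near $2\sqrt{3N}$. The additional obstruction is that a second-layer neuron creates new kinks of only one type.
\end{remark}

\begin{corollary}
Let $K\ge3$ and $m\ge5$. The class of 3-layer networks with $m$ neurons has $N^\star=K$ if $K\le m^2/4$. If $K\ge(m+4)^2/4$, then
\[
\Bigl\lfloor\frac{(m-1)^2}{16}\Bigr\rfloor\le N^\star<\frac{(m+4)^2}{16}.
\]
\end{corollary}

\begin{proof}
For the first claim take $p=\lfloor m/2\rfloor$ and $q=\lceil m/2\rceil$ in part 1. If $N\le(m-1)^2/16$, then $m_3^\star\le\lceil4\sqrt N\rceil+1\le m$. Finally, part 2 gives $\min\{4N^\star,K\}<(m+4)^2/4$.
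\end{proof}

For large $K$, the corresponding bounds of \citet{sohn} are about $m^2/108$ and $m^2/6$.

\subsection{Proof of Lower Bound on $m_3^\star$}

The instance demands many convex kinks on its left half and many concave kinks on its right half. Let $X=\{0,\dots,K-1\}$ and $R=\min\{2N,\lfloor(K-1)/2\rfloor\}$, so that $R\ge1$ and $2R\ge M-2$. Let $A$ be an even integer nearest to $R/2$, and put $B=R-A$. Then $A,B\ge0$ and $|A-B|\le2$. For $x\equiv2\pmod4$ with $x\le2R$, set
\[
z(x)=+1\ \text{ if }x<2A,\qquad z(x)=-1\ \text{ if }x>2A.
\]
All other targets are zero. At most $N$ targets are nonzero.

For $0\le k<R$, the second difference of $z$ on $\{2k,2k+1,2k+2\}$ is $+1$ if $k<A$ and $-1$ if $k\ge A$. A solution $g$ therefore has at least $A$ convex kinks in $(0,2A)$ and at least $B$ concave kinks in $(2A,2R)$.

Let $p_+$ and $p_-$ count the points of these two intervals at which a first-layer neuron has a kink. Let $q_+$ and $q_-$ count the second-layer neurons with positive and negative output weight. Then $p_++p_-\le p$ and $q_++q_-\le q$.

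Removing the $p_+$ points from $(0,2A)$ leaves at most $p_++1$ open intervals. On each of them all second-layer pre-activations are affine, so each second-layer neuron is convex with at most one kink. A convex kink of $g$ in such an interval must come from a neuron with positive output weight. Hence $A\le p_++(p_++1)q_+$. The same argument applies on the right, and we obtain
\[
(p_++1)(q_++1)\ge A+1,\qquad(p_-+1)(q_-+1)\ge B+1 .
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
(p+2)(q+2)&\ge\bigl(\sqrt{A+1}+\sqrt{B+1}\bigr)^2\\
&=R+2+\sqrt{(R+2)^2-(A-B)^2}\;\ge\;2R+3\;\ge\;M+1 .
\end{align*}
This proves part 2. It follows that $m+4\ge2\sqrt{(p+2)(q+2)}>2\sqrt M$.\qed

\subsection{Proof of Upper Bound on $m_3^\star$}\label{sec:upper3}

Let $S\subset\R$ have $pr$ points. Divide it into $p$ consecutive \emph{blocks} of $r$ points, and choose a \emph{knot} $\tau_b$ strictly between blocks $b$ and $b+1$ for each $b<p$. The knots divide the line into $p$ \emph{cells}. Label block $b$ as $s_{b,1},\dots,s_{b,r}$, in increasing order if $b$ is odd and in decreasing order if $b$ is even. The $j$-th \emph{column} is $S_j=\{s_{1,j},\dots,s_{p,j}\}$. Put
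\[
\cS=\spn\{1,\,x,\,\sigma(x-\tau_1),\dots,\sigma(x-\tau_{p-1})\}.
\]
This is the space of continuous functions that are affine on each cell. On a finite set, a first layer of $p$ neurons makes every element of $\cS$ available as a second-layer pre-activation.

\begin{lemma}\label{lem:zigzag}
Any values on a column are interpolated by an element of $\cS$. Moreover, there are $u_1,\dots,u_r\in\cS$ such that the zero set of $u_j$ is exactly $S_j$, and for every $x\in\R$ the sequence $u_1(x),\dots,u_r(x)$ consists of positive entries, then at most one zero, then negative entries. Any of the three groups may be empty.
\end{lemma}

\begin{proof}
A column has one point in the interior of each cell, so we can interpolate by choosing the slopes from left to right. On cell $b$, define $u_j(x)=(-1)^{b-1}c_{b,j}(x-s_{b,j})$, where
\[
c_{1,j}=1,\qquad c_{b+1,j}=c_{b,j}\,\frac{\tau_b-s_{b,j}}{s_{b+1,j}-\tau_b}>0 .
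\]
The recursion makes $u_j$ continuous. On cell $b$, the sign of $u_j(x)$ is that of $(-1)^{b-1}(x-s_{b,j})$, and this quantity strictly decreases in $j$.
\end{proof}

The next lemma serves all $r$ columns with $r$ second-layer neurons.

\begin{lemma}\label{lem:telescope}
Let $y\colon S\to\R$, let $Y\subset\R\setminus S$ be finite, and let $\Gamma>0$. There are $v_1,\dots,v_r\in\cS$ such that
\[
G_v=v_1+\sum_{j=1}^{r-1}(-1)^j\,\sigma(v_j+v_{j+1})
\]
satisfies $G_v=y$ on $S$ and $|G_v|>\Gamma$ on $Y$. On any finite set, $G_v$ can be written as $c_0+\sum_{j=1}^rc_j\sigma(h_j)$ with $h_j\in\cS$.
\end{lemma}

\begin{proof}
If $\{j:v_j(x)+v_{j+1}(x)>0\}=\{1,\dots,k-1\}$, then the sum telescopes to
\begin{equation}\label{eq:tel}
G_v(x)=(-1)^{k-1}v_k(x).
\end{equation}
For $v=u$, the sign pattern in Lemma~\ref{lem:zigzag} shows that this hypothesis holds at every $x$, for some $k$ depending on $x$. Hence $G_u$ has no zero outside $S$. At $x\in S_k$, the sum $u_j(x)+u_{j+1}(x)$ is strictly positive for $j<k$ and strictly negative for $j\ge k$.

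Choose $w_k\in\cS$ with $w_k=(-1)^{k-1}y$ on $S_k$, and put $v_k=\lambda u_k+w_k$. For large $\lambda$ these strict signs persist at all points of $S$. Then \eqref{eq:tel} gives $G_v=(-1)^{k-1}w_k=y$ on $S_k$. Also $G_v/\lambda\to G_u$ pointwise, so $|G_v|\to\infty$ on $Y$. For the last claim, carry $v_1$ with one neuron.
\end{proof}

\paragraph{The case $p\lfloor q/4\rfloor\ge N$.}
Put $r=\lfloor q/4\rfloor$, pad $T$ to $pr$ points, and take $S=T$. Let $w_j\in\cS$ interpolate $z$ on $S_j$. For large $\lambda$, the function $\lambda u_j+w_j$ equals $z$ on $S_j$ and exceeds $2Z$ in absolute value on $X\setminus S_j$. Thus $g=\sum_{j=1}^r\chi(\lambda u_j+w_j)$ solves the instance with $4r\le q$ second-layer neurons.

\paragraph{The case $pq\ge K$.}
Pad $X$ to $pq$ points and apply Lemma~\ref{lem:telescope} with $S=X$, $r=q$ and $y=z$. This completes the proof of part 1.

\paragraph{Counting neurons.}
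For an integer $n\ge1$, put $s=\lceil2\sqrt n\rceil$. Then
\begin{equation}\label{eq:split}
\lfloor s/2\rfloor\,\lceil s/2\rceil=\lfloor s^2/4\rfloor\ge n .
\end{equation}
Taking $n=K$ gives $m_3^\star\le\lceil2\sqrt K\rceil$. Next choose an integer $r\ge1$ with $|2r-\sqrt N|\le1$, and take $p=\lceil N/r\rceil$ and $q=4r$. Then
\[
p+q=\Bigl\lceil4\sqrt N+\frac{(\sqrt N-2r)^2}{r}\Bigr\rceil\le\lceil4\sqrt N\rceil+1 .
\]
Together these give $m_3^\star\le\lceil2\sqrt M\rceil+1$.\qed

\section{Extension to Deeper Networks}

With a fourth layer, the dependence on $K$ is confined to an additive constant.

\begin{theorem}\label{thm:neurons}
For $L\ge4$ and all $1\le N\le K$,
\[
\lceil2\sqrt N\rceil-2\le m_L^\star\le\lceil2\sqrt N\rceil+L .
\]
\end{theorem}

The optimal networks here have two wide layers. The next theorem treats general widths, and in particular networks whose layers are all equally wide.

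\begin{theorem}\label{thm:arch}
Let $L\ge4$ and $H=L-1$, fix widths $d_1,\dots,d_H$, and put
\[
C=\sum_{l=1}^{H-2}d_ld_{l+1}+\frac{d_{H-1}d_H}{3}.
\]
\begin{enumerate}
\item Suppose $e_l:=d_l-8\ge3$ for all $l$. Then the architecture solves every $(N,K)$-instance with
\[
N\le N_0:=\sum_{l=1}^{H-2}e_le_{l+1}+e_{H-1}\lfloor e_H/3\rfloor .
\]
\item If $K\ge5N$ and the architecture solves every $(N,K)$-instance, then $N\le C+d_1$.
\end{enumerate}
Consequently, if all $d_l\ge11$ and $K\ge5(C+d_1+1)$, then
\[
C-16m\le N^\star\le C+d_1 .
\]
\end{theorem}

Parts 1 and 2 are proved in Appendices~\ref{app:construct} and~\ref{app:converse}. For the consequence, note that each term of $N_0$ is at least the corresponding term of $C$ minus $8(d_l+d_{l+1})$, and apply part 2 with $N=\lfloor C+d_1\rfloor+1$.

Part 1 lets each hidden layer finish one application of Lemma~\ref{lem:telescope} while supplying the knots for the next. Part 2 goes beyond parameter counting. It shows that an isolated correction which is not located by the earlier layers uses one degree of freedom from each of three neurons in the last hidden layer.

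\begin{corollary}\label{cor:width}
Let $L\ge4$ and $w=\sqrt{N/(L-8/3)}$. Networks with $L$ layers and maximum width $\lceil w\rceil+10$ solve every $(N,K)$-instance. If $K\ge5N$, a maximum width of at least $w-\frac12$ is necessary.
\end{corollary}

\begin{proof}
With all $e_l=e=\lceil w\rceil+2$, we have
\[
N_0\ge(L-3)e^2+e(e-2)/3\ge(L-\tfrac83)(e-2)^2\ge N.
\]
Conversely, a network of maximum width $W$ belongs to the architecture with all widths equal to $W$. Part 2 then gives $N\le(L-\frac83)W^2+W\le(L-\frac83)(W+\frac12)^2$.
\end{proof}

For comparison, the proof of Proposition~6.1 of \citet{sohn} gives width $4\sqrt{3N/\lfloor(L-1)/2\rfloor+5}+2$ for large $K$. This is about $9.8\,w$ when $1\ll L\ll N$.

\subsection{Proof of Lower Bound on $m_L^\star$}\label{sec:normal}

This is the usual dimension count \citep{yangliwang,madden}. Going through the hidden layers in order, rescale each neuron by a positive factor so that one of its incoming weights or its bias equals $\pm1$, and compensate in the next layer. If all these parameters vanish, change the bias to $-1$. The function computed is unchanged. Call the result \emph{normalized}, and call the positions and signs of the chosen entries its \emph{type}. For given widths there are finitely many types, and within a type a neuron of layer $l$ has $d_{l-1}$ free parameters.

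The total number of free parameters is therefore
\[
d_1+\sum_{l=1}^{H-1}d_ld_{l+1}+d_H+1\le m+\Bigl(\sum_{l\text{ odd}}d_l\Bigr)\Bigl(\sum_{l\text{ even}}d_l\Bigr)+1\le\Bigl(\frac m2+1\Bigr)^2 .
\]
Fix $T$. If $m<2\sqrt N-2$, this number is less than $N$. The map from the parameters to $(g(x))_{x\in T}$ is locally Lipschitz, so its image has measure zero in $\R^N$. A union over finitely many widths and types still has measure zero, and it misses some target vector in $[-1,1]^N$.\qed

\subsection{Proof of Upper Bound on $m_L^\star$}

By \eqref{eq:split}, there are $p,r\ge1$ with $pr\ge N$ and $p+r=\lceil2\sqrt N\rceil$. Pad $T$ to $pr$ points. Apply Lemma~\ref{lem:telescope} with $S=T$, $y=z$, $Y=X\setminus T$ and $\Gamma=2Z$. Then $\chi(G_v)$ solves the instance with hidden widths $(p,r,4)$. Each of the remaining $L-4$ layers carries this output with one neuron.\qed

\section{Conclusion}

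For large $K$, correcting $N$ samples takes $3N$ neurons with two layers, $4\sqrt N+O(1)$ with three, and $2\sqrt N+O(1)$ with four. For deep architectures, the capacity equals the number of weights between hidden layers to leading order, except that the last matrix counts for only a third. These results concern worst-case inputs and unrestricted real weights, and our constructions use large weights when inputs are close together. We have not determined the additive constants for $L\ge3$, or the capacity of a general deep architecture when $K<5N$.

\begin{thebibliography}{99}\small
\bibitem[Daubechies et~al.(2019)]{daubechies} I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin, and G.~Petrova. Nonlinear approximation and (deep) ReLU networks. arXiv:1905.02199, 2019.
\bibitem[Engler and Prestel(2005)]{engler} A.~J. Engler and A.~Prestel. \emph{Valued Fields}. Springer, 2005.
\bibitem[Giannou et~al.(2023)]{giannou} A.~Giannou, S.~Rajput, and D.~Papailiopoulos. The expressive power of tuning only the norm layers. arXiv:2302.07937, 2023.
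\bibitem[Huang(2003)]{huang} G.-B. Huang. Learning capability and storage capacity of two-hidden-layer feedforward networks. \emph{IEEE Transactions on Neural Networks}, 14(2):274--281, 2003.
\bibitem[Madden(2024)]{madden} L.~Madden. Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons. arXiv:2405.13738, 2024.
\bibitem[Plonka et~al.(2022)]{plonka} G.~Plonka, Y.~Riebe, and Y.~Kolomoitsev. Spline representation and redundancies of one-dimensional ReLU neural network models. arXiv:2207.14609, 2022.
\bibitem[Shen et~al.(2019)]{shen} Z.~Shen, H.~Yang, and S.~Zhang. Nonlinear approximation via compositions. \emph{Neural Networks}, 119:74--84, 2019.
\bibitem[Siegel(2023)]{siegel} J.~W. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834, 2023.
\bibitem[Sohn et~al.(2024)]{sohn} J.~Sohn, D.~Kwon, S.~An, and K.~Lee. Memorization capacity for additive fine-tuning with small ReLU networks. In \emph{UAI}, PMLR 244:3264--3278, 2024. arXiv:2408.00359.
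\bibitem[Sontag(1997)]{sontag} E.~D. Sontag. Shattering all sets of $k$ points in ``general position'' requires $(k-1)/2$ parameters. \emph{Neural Computation}, 9(2):337--348, 1997.
\bibitem[Vardi et~al.(2021)]{vardi} G.~Vardi, G.~Yehudai, and O.~Shamir. On the optimal memorization power of ReLU neural networks. arXiv:2110.03187, 2021.
\bibitem[Yang and Yang(2026)]{yangyang} X.~Yang and Y.~Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.
\bibitem[Yang et~al.(2020)]{yangliwang} Y.~Yang, Z.~Li, and Y.~Wang. Approximation in shift-invariant spaces with deep ReLU neural networks. arXiv:2005.11949, 2020.
\bibitem[Yun et~al.(2019)]{yun} C.~Yun, S.~Sra, and A.~Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. In \emph{NeurIPS}, 2019.
\bibitem[Zeng and Lee(2023)]{zeng} Y.~Zeng and K.~Lee. The expressive power of low-rank adaptation. arXiv:2310.17513, 2023.
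\bibitem[Zhang et~al.(2016)]{zhang} C.~Zhang, S.~Bengio, M.~Hardt, B.~Recht, and O.~Vinyals. Understanding deep learning requires rethinking generalization. arXiv:1611.03530, 2016.
\bibitem[Zhang et~al.(2020)]{side} J.~O. Zhang, A.~Sax, A.~Zamir, L.~Guibas, and J.~Malik. Side-tuning: a baseline for network adaptation via additive side networks. In \emph{ECCV}, 2020.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:arch}, Part 1}\label{app:construct}

To spend three neurons per column instead of four, we use $\psi$ in place of $\chi$. The targets in a column must then have one sign. Positive and negative targets need different knots, and the following lemma fits both sets of knots into the same neurons. The extra depth makes this possible.

\begin{lemma}\label{lem:share}
Let $p\ge2$, and let $S^+,S^-$ be disjoint nonempty subsets of a finite set $Y\subset\R$, each of size divisible by $p$. Divide each into $p$ blocks and into columns as in Section~\ref{sec:upper3}. There are a point $\mu\in(\min Y,\max Y)\setminus Y$ and functions $k_1,\dots,k_{p-1}$, each affine on $(-\infty,\mu)$ and on $(\mu,\infty)$, such that the space
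\[
E=\spn\{1,x,\sigma(k_1),\dots,\sigma(k_{p-1})\}
\]
has the following property. For every column $Q$ of $S^+$ or $S^-$, any values on $Q$ are interpolated by an element of $E$, and some element of $E$ has zero set exactly $Q$ within $Y$.
\end{lemma}

\begin{proof}
Choose the $p-1$ knots for $S^+$ and the $p-1$ knots for $S^-$ all distinct, and let $\cS^\pm$ be the resulting spline spaces. Choose $\mu\notin Y$ with exactly $p-1$ of these knots on each side. The number of $S^+$-knots to the left of $\mu$ equals the number of $S^-$-knots to its right, and vice versa. The knots can therefore be matched in pairs $a_j<\mu<b_j$, $1\le j\le p-1$, with one knot of each kind in every pair.

For $t\in[0,1]$, put
\[
\phi_j^t(x)=\alpha_j\,\sigma(a_j-x)+\beta_j\,\sigma(x-b_j),
\]
where the coefficient at the $S^+$-knot is $t$ and the coefficient at the $S^-$-knot is $1-t$. Then $\phi_j^t=\sigma(k_j)$ off $\mu$, where $k_j=\alpha_j(a_j-x)$ for $x<\mu$ and $k_j=\beta_j(x-b_j)$ for $x>\mu$. The $p+1$ functions $1,x,\phi_1^t,\dots,\phi_{p-1}^t$ span $\cS^+$ at $t=1$ and $\cS^-$ at $t=0$.

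For a column $Q$ and a point $y\in Y\setminus Q$, let $\Delta_{Q,y}(t)$ be the determinant of the values of these functions on $Q\cup\{y\}$. It is a polynomial in $t$. If $Q\subseteq S^\pm$, then $\cS^\pm$ interpolates any values on $Q\cup\{y\}$ by Lemma~\ref{lem:zigzag}: interpolate on $Q$ first, then add a multiple of the function whose zero set is $Q$. So $\Delta_{Q,y}$ is nonzero at $t=1$ or at $t=0$. Fix $t\in(0,1)$ at which none of these finitely many polynomials vanishes.

Interpolation on $Q$ follows, since $Y\setminus Q$ is nonempty. As $|Q|=p$, some nonzero coefficient vector in $\R^{p+1}$ gives a function vanishing on $Q$. This function does not vanish at any $y\in Y\setminus Q$, because $\Delta_{Q,y}(t)\ne0$.
\end{proof}

\paragraph{Dividing the data.}
Pad $T$ to $N_0$ points. Choose cuts $\xi_1<\dots<\xi_{H-1}$ outside $X$, with $\xi_1<\min X$, that divide $X$ into consecutive segments $X_1,\dots,X_{H-1}$. Here $X_l$ starts just after $\xi_l$, and we require
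\[
|T\cap X_l|=e_le_{l+1}\quad(l\le H-2),\qquad|T\cap X_{H-1}|=e_{H-1}\lfloor e_H/3\rfloor .
\]
We write $X_{<l}$, $X_{\ge l}$ and $X_{>l}$ for the corresponding unions of segments.

Split $T\cap X_{H-1}$ into the set $S^+$ where $z\ge0$ and the set $S^-$ where $z<0$. Pad both sets, by new points at the right end of $X_{H-1}$, to the smallest positive multiples $e_{H-1}r_+$ and $e_{H-1}r_-$ of $e_{H-1}$. Then
\begin{equation}\label{eq:columns}
r_++r_-\le\lfloor e_H/3\rfloor+1 .
\end{equation}
Finally, choose $\xi_H>\max X$.

For $l\le H-2$, divide $T\cap X_l$ into $e_l$ blocks of $e_{l+1}$ points. Let $\tau_{l,j}$ be the knots and $\cS_l$ the spline space, and put $k_{l,j}(x)=x-\tau_{l,j}$ for $j<e_l$. For $l=H-1$, take $\mu$ and the functions $k_{H-1,j}$, $j<e_{H-1}$, from Lemma~\ref{lem:share} with $Y=X_{H-1}$ and $p=e_{H-1}$. For every $l\le H-1$ put $k_{l,e_l}=0$. Note that $\mu>\xi_{H-1}$, and that every $k_{l,j}$ is affine on each side of $\mu$.

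\paragraph{Layers $1$ to $H-1$.}
Let $V_l$ be the space of functions on $X$ spanned by the constants and the outputs of layer $l$. Any element of $V_l$ can serve as a pre-activation in layer $l+1$. We build layer $l\le H-1$, with at most $e_l+8$ neurons, so that $V_l$ contains:
\begin{itemize}
\item[(a)] every function that is affine on each of the parts into which $\xi_l$, $\xi_{l+1}$ and $\mu$ cut $X$;
\item[(b)] for each $j\le e_l$, a function equal to $\sigma(k_{l,j})$ on $X_{\ge l}$;
\item[(c)] a function $A_l$ with $A_l=z$ on $T\cap X_{<l}$ and $|A_l|>2Z$ on $X_{<l}\setminus T$.
\end{itemize}

Property (a) costs seven neurons, all with pre-activations affine in $x$. One carries $x$. For each cut $c$ we use $\sigma(x-c)$ and $\sigma(x-c')$, where $c'>c$ and $[c,c']$ misses $X$. On $X$, these two span all functions that vanish to the left of $c$ and are affine to its right.

For $l=1$, the functions $k_{1,j}$ are affine because $H\ge3$. We use the neurons $\sigma(k_{1,j})$, the seven neurons for (a), and $A_1=0$.

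Suppose layer $l\le H-2$ has been built. Apply Lemma~\ref{lem:telescope} with
\[
S=T\cap X_l,\qquad y=z-A_l,\qquad Y=X_l\setminus T,\qquad\Gamma=2Z+\max_X|A_l| .
\]
We obtain $G=c_0+\sum_{j=1}^{e_{l+1}}c_j\sigma(h_j)$ on $X_l$, with $h_j\in\cS_l$, such that $A_l+G=z$ on $T\cap X_l$ and $|A_l+G|>2Z$ on $X_l\setminus T$.

By (a) and (b), $V_l$ contains a function equal to $h_j$ on $X_{\ge l}$. It is affine on $X_{>l}$, since all knots of $\cS_l$ lie to the left of $\xi_{l+1}$. Add to it the function that is a large negative constant on $X_{<l}$, zero on $X_l$, and $k_{l+1,j}-h_j$ on $X_{>l}$. This function lies in $V_l$ by (a). The sum $\tilde h_j\in V_l$ satisfies
\[
\tilde h_j<0\ \text{ on }X_{<l},\qquad\tilde h_j=h_j\ \text{ on }X_l,\qquad\tilde h_j=k_{l+1,j}\ \text{ on }X_{>l}.
\]
Layer $l+1$ consists of the $e_{l+1}$ neurons $\sigma(\tilde h_j)$, the seven neurons for (a), and one neuron carrying $A_l+c_0\one_{X_{\ge l}}\in V_l$. Properties (a) and (b) hold for it. The function
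\[
A_{l+1}=A_l+c_0\one_{X_{\ge l}}+\sum_{j=1}^{e_{l+1}}c_j\,\sigma(\tilde h_j)\in V_{l+1}
\]
equals $A_l$ on $X_{<l}$ and $A_l+G$ on $X_l$. Thus (c) holds as well.

\paragraph{Layer $H$.}
Add a large multiple of $\one_{X_{H-1}}$ to $A_{H-1}$, obtaining $A\in V_{H-1}$ with $A>2Z$ on $X_{H-1}$. By (c), $\chi(A)$ equals $z$ on $X_{<H-1}$ and vanishes on $X_{H-1}$.

For a column $Q$ of $S^+$ or $S^-$, Lemma~\ref{lem:share} provides $w,u\in E$ with $w=|z|$ on $Q$ and with $u$ vanishing exactly on $Q$ within $X_{H-1}$. By (a) and (b), for any $\lambda$ there is $v_Q\in V_{H-1}$ that equals $\lambda u+w$ on $X_{H-1}$ and is negative on $X_{<H-1}$. For large $\lambda$, the function $\psi(v_Q)$ equals $|z|$ on $Q$ and vanishes on $X\setminus Q$. Hence
\[
g=\chi(A)+\sum_{Q\subseteq S^+}\psi(v_Q)-\sum_{Q\subseteq S^-}\psi(v_Q)
\]
equals $z$ on $X$. By \eqref{eq:columns}, layer $H$ has $4+3(r_++r_-)\le e_H+7\le d_H$ neurons.\qed

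\section{Proof of Theorem~\ref{thm:arch}, Part 2}\label{app:converse}

We surround each corrected sample by four nearby samples of target zero, and let their distance to it tend to zero. The parameters of the solutions may diverge, so we take their limit in a larger field.

Fix a nonprincipal ultrafilter on $\mathbb N$, and let ${}^*\R$ be the ordered field of real sequences modulo this ultrafilter. An element is \emph{finite} if its absolute value is bounded by a real number. The standard part $\st$ is a ring homomorphism from the finite elements to $\R$, and it sends the class of a convergent sequence to its limit. For a subfield $F\subseteq{}^*\R$, let $F^\circ$ be the set of standard parts of its finite elements. This is a subfield of $\R$, and $\Q^\circ=\Q$. We need a standard fact about residue fields, which is a case of the dimension inequality of valuation theory \citep{engler}.

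\begin{lemma}\label{lem:residue}
Let $F\subseteq F'$ be subfields of ${}^*\R$. A subset of $(F')^\circ$ that is algebraically independent over $F^\circ$ has at most $\trdeg(F'/F)$ elements.
\end{lemma}

\begin{proof}
Suppose finite elements $y_1,\dots,y_k\in F'$ satisfy a nonzero polynomial relation over $F$. Divide it by a coefficient of largest absolute value. All coefficients are now finite, and one equals $1$. Taking standard parts gives a nonzero relation over $F^\circ$ among $\st y_1,\dots,\st y_k$. Thus independent standard parts come from independent elements.
\end{proof}

\paragraph{The instances.}
Choose real numbers $a_1,\dots,a_N$ that are algebraically independent over $\Q$. Let $\varepsilon_n>0$ tend to zero, with the intervals $I_{i,n}=[a_i-2\varepsilon_n,a_i+2\varepsilon_n]$ pairwise disjoint for each $n$. The $n$-th instance has target $1$ at each $a_i$, and target $0$ at $a_i\pm\varepsilon_n$, at $a_i\pm2\varepsilon_n$, and at $K-5N$ further points.

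Let $g_n$ be a solution, normalized as in Section~\ref{sec:normal}. Passing to a subsequence, we may assume that all $g_n$ have the same type. Let $\theta_n$ list the free parameters of layers $1,\dots,H-1$. Their number is
\[
P=d_1+\sum_{l=1}^{H-2}d_ld_{l+1}.
\]
Let $\omega_{j,n}$ list the $d_{H-1}$ free incoming parameters of neuron $j$ in layer $H$.

\paragraph{Locating the corrections.}
The second differences of the targets at $a_i-\varepsilon_n$, $a_i$ and $a_i+\varepsilon_n$ are $1$, $-2$ and $1$. So $g_n$ has convex kinks in $(a_i-2\varepsilon_n,a_i)$ and in $(a_i,a_i+2\varepsilon_n)$, and a concave kink in $(a_i-\varepsilon_n,a_i+\varepsilon_n)$. These are three distinct points of $I_{i,n}$. There are two cases.
\begin{itemize}
\item[(A)] The output of some neuron in layers $1,\dots,H-1$ is not affine on $I_{i,n}$. We select such a neuron in the earliest possible layer.
\item[(B)] All these outputs are affine on $I_{i,n}$. Then each neuron of layer $H$ has at most one kink inside $I_{i,n}$. We select three distinct neurons of layer $H$ that have one.
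\end{itemize}
In both cases, every neuron in a layer before that of a selected neuron has affine pre-activation and affine output on $I_{i,n}$. Its output is therefore zero throughout $I_{i,n}$, or equal to its pre-activation throughout $I_{i,n}$.

The pre-activation of a selected neuron is thus $\alpha x+\beta$ on $I_{i,n}$, with $\alpha\ne0$ and $-\beta/\alpha\in I_{i,n}$. The coefficients $\alpha$ and $\beta$ are values of integer polynomials determined by the selected neuron and the activation pattern of the earlier layers. Their arguments are $\theta_n$ in case (A), and $(\theta_n,\omega_{j,n})$ for a selected neuron $j$ in case (B).

There are finitely many possibilities for the cases, the selected neurons and the patterns. Passing to a further subsequence, we may assume that none of them depends on $n$, for any $i$. Each selected neuron then gives a sequence of zeros $-\beta/\alpha$ converging to $a_i$.

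\paragraph{Counting independent positions.}
Let $\theta$ and $\omega_j$ be the tuples over ${}^*\R$ defined by these parameter sequences. Put $F=\Q(\theta)$ and $F_j=F(\omega_j)$. Then $\trdeg(F/\Q)\le P$ and $\trdeg(F_j/F)\le d_{H-1}$. The preceding step shows that $a_i\in F^\circ$ in case (A), and that $a_i\in F_j^\circ$ for three distinct indices $j$ in case (B).

Let $J\subseteq[N]$ be maximal such that $(a_i)_{i\in J}$ is algebraically independent over $F^\circ$. Lemma~\ref{lem:residue}, applied to $\Q\subseteq F$, gives $\trdeg(F^\circ/\Q)\le P$. Therefore
\[
N\le\trdeg\bigl(F^\circ(a_1,\dots,a_N)/\Q\bigr)=\trdeg(F^\circ/\Q)+|J|\le P+|J| .
\]
No $i\in J$ has $a_i\in F^\circ$, so every $i\in J$ falls under case (B). By Lemma~\ref{lem:residue} applied to $F\subseteq F_j$, each $F_j^\circ$ contains at most $d_{H-1}$ of the numbers $a_i$ with $i\in J$. Counting the pairs $(i,j)$ with $i\in J$ and $a_i\in F_j^\circ$ gives $3|J|\le d_{H-1}d_H$. We conclude that
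\[
N\le P+\frac{d_{H-1}d_H}{3}=C+d_1 .
\]
This completes the proof.\qed

\end{document}
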